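\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Synergy dominance requires frustration in\\ partially observed zero-field Ising systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A negative O-information is commonly attributed to frustration. However, measurements reach only part of a system, and hidden units induce many-body interactions among the observed ones. Here we prove that in an unfrustrated Ising model without external fields, every set of spins has non-negative O-information. This holds on any graph, at any temperature, and with any number of hidden spins. Conversely, every frustrated signed graph has a triplet with negative O-information for suitable coupling strengths. The first statement follows from a sharp entropy inequality for unfrustrated zero-field models: the interdependence at each order is at most its average over the lower orders. In these models, entropic conjugation therefore cannot increase any metric whose weights decrease with the order. A field on a single hidden spin can reverse these conclusions.
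\end{abstract}

\maketitle

The sign of the O-information~\cite{rosas2019} is widely used to classify groups of variables as redundancy- or synergy-dominated, notably in neural data~\cite{gatica2021,varley2023}. Rosas \textit{et al.}~\cite{rosas2024} gave this practice an algebraic basis by introducing an \emph{entropic conjugation}, which swaps low and high orders of interdependence and reverses the sign of the O-information. In their simulations, the balance between low and high orders distinguishes ferromagnetic from frustrated spins. One would like to turn this observation into a law, so that a measured excess of synergy says something definite about the underlying couplings.

The link between synergy and frustration goes back to Matsuda's study of small spin systems~\cite{matsuda2000}. It is supported by numerical surveys of fully observed zero-field Ising models with fewer than ten spins~\cite{caprioglio2025,liardi2026}. Proofs are available for Gaussian systems that have three variables or weak interactions~\cite{caprioglio2025}, and for non-interacting Gaussian variables driven by one common source~\cite{abril2026}. Recordings, however, typically cover a small part of a large and strongly coupled network. Summing over the unobserved spins produces effective interactions of arbitrarily high order, which might be expected to generate synergy without any frustration.

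Here we show that, in the absence of external fields, they never make synergy dominant. We prove an entropy inequality for arbitrary subsets of spins of an unfrustrated zero-field Ising model, and use it to identify exactly the signed graphs on which a synergy-dominated subsystem can occur at zero field. The argument combines a correlation inequality of Ding, Song and Sun~\cite{dss2023} with a matrix Cram\'er--Rao bound. All proofs are given in the Appendix.

\vspace{.4cm}
\paragraph{Orders of interdependence.}

Consider a random vector $\bm X=(X_1,\dots,X_n)$ with $n\geq2$. We write $\bm X^{\bm a}$ for the variables indexed by $\bm a$, and $\bm X^{-j}$ or $\bm X^{-ij}$ for those left after removing one or two of them. Logarithms are natural. For $k=1,\dots,n-1$, let
\begin{equation}
u_k(\bm X):=\text{average of } I(X_i;X_j|\bm X^{\bm a}),
\end{equation}
taken over all $i\neq j$ and all sets $\bm a$ of $k-1$ further indices. Following Refs.~\cite{han1978,rosas2024}, a \emph{metric} is a combination $\phi=\sum_k c_ku_k$, and its conjugate is $\phi^*=\sum_k c_ku_{n-k}$. The total correlation and the S-information are
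\begin{align}
\TC(\bm X)&:=\sum_j H(X_j)-H(\bm X)=\sum_k(n-k)u_k,\label{eq:TC}\\
\Sigma(\bm X)&:=\sum_j I(X_j;\bm X^{-j})=n\sum_k u_k.\label{eq:S}
\end{align}
The dual total correlation is $\DTC=\TC^*$. The O-information is $\Omega=\TC-\DTC=2\TC-\Sigma$, or equivalently
\begin{equation}\label{eq:O}
\Omega(\bm X)=\sum_j\big[H(X_j)+H(X_j|\bm X^{-j})\big]-2H(\bm X).
\end{equation}
A system is \emph{synergy-dominated} if $\Omega<0$.

\vspace{.4cm}
\paragraph{Partially observed spin systems.}

An Ising model on a finite set $V$ is a distribution on $\{-1,1\}^V$ of the form
\begin{equation}\label{eq:ising}
p(\bm\sigma)\propto\exp\Big(\sum_{\{v,w\}}J_{vw}\sigma_v\sigma_w+\sum_v g_v\sigma_v\Big),
\end{equation}
with the temperature absorbed into the real parameters. The model has \emph{zero field} if all $g_v$ vanish. Its signed graph has an edge of sign $\mathrm{sgn}\,J_{vw}$ for each non-zero coupling. The graph, and the model, are \emph{frustrated} if some cycle has an odd number of negative edges. An unfrustrated model becomes a ferromagnet (all $J_{vw}\geq0$) after flipping a suitable set of spins~\cite{harary1953}, which changes no entropy.

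\begin{definition}
An \emph{unfrustrated subsystem} is a vector $\bm X$ of $n\geq2$ distinct spins of an unfrustrated zero-field Ising model. The remaining spins are called \emph{hidden}.
\end{definition}

No restriction is placed on the number of hidden spins or on the strength of the couplings. In general $\bm X$ is not itself a pairwise model. For instance, one hidden spin coupled to all observed ones gives $p(\bm x)\propto\cosh(J\sum_jx_j)$.

\vspace{.4cm}
\paragraph{A bound on high-order interdependence.}

Our main result is the following.

\begin{theorem}\label{th:main}
Every unfrustrated subsystem satisfies
\begin{equation}\label{eq:main}
\sum_{j}\sum_{i\neq j} I(X_i;X_j|\bm X^{-ij})\;\leq\;\sum_j I(X_j;\bm X^{-j}).
\end{equation}
\end{theorem}

To read this inequality, take $X_j$ as a target and the other observed spins as sources. The right-hand side counts the information about the target once. The left-hand side counts it once for each source without which it would be lost. For uniform bits constrained by a single parity check, the left-hand side is $n-1$ times the right-hand side. Th.~\ref{th:main} lowers this factor to one. The bound is sharp, as independent pairs of coupled spins give equality at every temperature.

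The proof takes one fact from the physics of ferromagnets: fixing other spins can neither reverse nor strengthen the association between two spins, as measured by their odds ratio~\cite{fkg1971,dss2023}. This controls each pair separately, but strongly correlated sources would be heavily overcounted if the pairs were simply added up. We avoid this by summing over targets, which turns the problem into a trace of two positive semidefinite matrices (App.~\ref{app:main}).

Related inequalities are known. On trees, Evans \textit{et al.}~\cite{ekps2000} bounded the information about a spin from above by a sum of pairwise informations, whereas Eq.~\eqref{eq:main} is a lower bound. Bauerschmidt and Dagallier~\cite{bd2024} used Ref.~\cite{dss2023} to control conditional covariances in their proof of a log-Sobolev inequality.

\vspace{.4cm}
\paragraph{Conjugation and the dominance of low orders.}

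Because hidden spins are allowed, Th.~\ref{th:main} applies to every subset of $\bm X$ as well. It therefore constrains the entire profile $u_1,\dots,u_{n-1}$. Let $\bar u_k:=(u_1+\dots+u_k)/k$.

\begin{theorem}\label{th:profile}
Every unfrustrated subsystem satisfies
\begin{equation}\label{eq:profile}
\bar u_1\geq\bar u_2\geq\dots\geq\bar u_{n-1}.
\end{equation}
Equivalently, $u_k\leq\bar u_{k-1}$ for $k=2,\dots,n-1$.
\end{theorem}

\begin{corollary}\label{cor:metrics}
Let $\bm X$ be an unfrustrated subsystem.
\begin{itemize}
\item[(i)] If $\phi=\sum_kc_ku_k$ has weights $c_1\geq\dots\geq c_{n-1}$ with mean $\bar c$, then
\begin{equation}
\phi(\bm X)\;\geq\;\frac{\bar c}{n}\,\Sigma(\bm X)\;\geq\;\phi^*(\bm X).
\end{equation}
In particular, $\phi(\bm X)\geq0$ if also $\phi^*=-\phi$.
\item[(ii)] If $\TC_k$ is the average total correlation of $k$ of the observed spins, then $\TC_k/\binom k2$ is non-increasing for $k=2,\dots,n$.
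\end{itemize}
\end{corollary}

Part (i) fixes the sign of every skew-symmetric metric with decreasing weights. By part (ii), a random sample of $k$ spins retains on average at least a fraction $\binom k2/\binom n2$ of the total correlation.

We can now state the exact relation between frustration and synergy dominance.

\begin{theorem}\label{th:frustration}
Consider the zero-field Ising models with a given finite signed graph.
\begin{itemize}
\item[(i)] If the graph is unfrustrated, then $\Omega(\bm X)\geq0$ for all coupling strengths and every set $\bm X$ of observed spins. Equality holds if and only if no connected component contains three or more observed spins.
\item[(ii)] If the graph is frustrated, then there are coupling strengths and three spins for which $\Omega<0$.
\end{itemize}
\end{theorem}

Thus, within zero-field Ising models, a single synergy-dominated group of spins certifies that the network has a frustrated cycle. This conclusion requires no knowledge of the unobserved part.

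\vspace{.4cm}
\paragraph{The role of external fields.}

If all fields point the same way, the possible excess of synergy is bounded by the bias of the observed spins.

\begin{proposition}\label{prop:aligned}
If all $J_{vw}\geq0$ and all $g_v\geq0$, then every set of spins satisfies
\begin{equation}
\Omega(\bm X)\geq-\sum_j\big[\log2-H(X_j)\big].
\end{equation}
\end{proposition}

The right-hand side cannot be replaced by zero. In fact, one field suffices to place almost all the interdependence at the highest order.

\begin{proposition}\label{prop:star}
For every $n\geq3$ and $0<\delta<1/2$, there is a ferromagnet with $n$ observed spins and one hidden spin, with a field on the hidden spin only, such that $u_{n-1}>(1-\delta)\sum_ku_k$. In particular, $\Omega<0$.
\end{proposition}

The same example can be used to show that the averaging in Th.~\ref{th:profile} is needed, as the $u_k$ themselves may increase over most of their range.

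\begin{proposition}\label{prop:nonmonotone}
For every sufficiently large $N$, there is an unfrustrated subsystem of $n=3N$ spins with $u_{N+1}<u_{N+2}<\dots<u_{n-1}$.
\end{proposition}

\vspace{.4cm}
\paragraph{Infinite lattices and quantum magnets.}

Since our bounds do not depend on the number of hidden spins, they extend to systems obtained by letting this number diverge.

\begin{corollary}\label{cor:limits}
Eqs.~\eqref{eq:main} and \eqref{eq:profile}, and the inequality $\Omega\geq0$, hold for:
\begin{itemize}
\item[(i)] any finite set of spins of an infinite zero-field Ising ferromagnet with free boundary conditions;
\item[(ii)] the outcomes of measuring $\hat\sigma^z$ on any set of sites in a thermal state of a finite quantum magnet
\begin{equation*}
\hat H=-\sum_{\{v,w\}}J_{vw}\hat\sigma^z_v\hat\sigma^z_w-\sum_v\Gamma_v\hat\sigma^x_v,
\end{equation*}
with unfrustrated couplings and all $\Gamma_v>0$.
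\end{itemize}
\end{corollary}

\vspace{.4cm}
\paragraph{Conclusion.}

Entropic conjugation treats low and high orders of interdependence symmetrically. We have shown that unfrustrated zero-field Ising models always favour the low orders, whichever spins are observed and however strong the couplings are. Among zero-field models, frustrated graphs are exactly those that can host a synergy-dominated subsystem.

These results concern the balance between synergy and redundancy, and do not imply that synergistic information is absent. They also identify a confound for empirical studies, since a biased hidden unit can produce negative O-information in an unfrustrated network. Finally, our proof of Eq.~\eqref{eq:main} relies on the sum over $j$. We leave open whether the inequality holds for each target separately.

\appendix

\section*{Appendix}

\section{Short proofs}

This section derives the consequences of Th.~\ref{th:main}, which is proved independently in App.~\ref{app:main}.

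\begin{proof}[Proof of Th.~\ref{th:profile}]
Apply Th.~\ref{th:main} to $\bm X^{\bm b}$ with $|\bm b|=k+1$. By Eq.~\eqref{eq:S}, it reads
\begin{equation*}
(k+1)k\,u_k(\bm X^{\bm b})\leq(k+1)\sum_{l=1}^k u_l(\bm X^{\bm b}).
\end{equation*}
The average of $u_l(\bm X^{\bm b})$ over $\bm b$ is $u_l(\bm X)$, so $u_k\leq\bar u_k$. Since $k\bar u_k=(k-1)\bar u_{k-1}+u_k$, for $k\geq2$ this is equivalent both to $u_k\leq\bar u_{k-1}$ and to $\bar u_k\leq\bar u_{k-1}$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:metrics}]
Summation by parts gives
\begin{align*}
\phi-\frac{\bar c}{n}\Sigma
&=\sum_{k=1}^{n-1}c_k(u_k-\bar u_{n-1})\\
&=\sum_{k=1}^{n-2}(c_k-c_{k+1})\,k\,(\bar u_k-\bar u_{n-1})\geq0.
\end{align*}
The weights of $\phi^*$ are non-decreasing with the same mean, so the same identity gives $\phi^*\leq\bar c\,\Sigma/n$. For (ii), averaging Eq.~\eqref{eq:TC} over subsets gives $\TC_k=\sum_{l=1}^{k-1}l\,\bar u_l$. Hence $\TC_k/\binom k2$ is a running weighted average of a non-increasing sequence.
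\end{proof}

\begin{proof}[Proof of Th.~\ref{th:frustration}]
(i) We may assume that the model is a ferromagnet. For $n\leq2$ we have $\Omega=0$. For $n\geq3$, Eqs.~\eqref{eq:TC}, \eqref{eq:S} and \eqref{eq:profile} give
\begin{equation}\label{eq:Obound}
\Omega=2\sum_{k=1}^{n-1}k(\bar u_k-\bar u_{n-1})\geq2(\bar u_1-\bar u_2)\geq0.
\end{equation}
As $\Omega$ is additive over independent parts, it vanishes when each component has at most two observed spins.

Suppose instead that $X_1,X_2,X_3$ lie in one component. Their correlations $\rho_{ij}=\E[X_iX_j]$ are then strictly positive~\cite{griffiths1967}. Given $X_3=\pm1$, the mean of $X_1$ is $\pm\rho_{13}\neq0$. In the notation of App.~\ref{app:main}, the conditional law of $(X_1,X_2)$ therefore has $z<1$, with the same $z$ for both signs. Lemma~\ref{lem:odds} and Eq.~\eqref{eq:pair_simple} yield
\begin{equation*}
I(X_1;X_2|X_3)\leq z\,\Phi(\rho_{12})<\Phi(\rho_{12})=I(X_1;X_2).
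\end{equation*}
The O-information of this triplet, which is $I(X_1;X_2)-I(X_1;X_2|X_3)$, is thus positive. Now $2(\bar u_1-\bar u_2)=u_1-u_2$ is the average O-information of all triplets, and none of these is negative. Eq.~\eqref{eq:Obound} gives $\Omega(\bm X)>0$.

(ii) Take a frustrated cycle $v_1,\dots,v_L$ and observe $v_1,v_2,v_3$. Give strength $K$ to the edges $v_1v_2$, $v_2v_3$ and $v_Lv_1$. Let the strengths of the other edges of the cycle tend to infinity, and those of all remaining edges tend to zero. The observed law converges to that of a frustrated triangle of strength $K$. After flipping spins, we may take its three couplings to be negative. As $K\to\infty$, this law becomes uniform on the six non-constant configurations, for which $\Omega=\log(8/9)<0$. By continuity, $\Omega<0$ for some finite non-zero strengths.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:limits}]
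Entropies are continuous functions of a law on $\{-1,1\}^n$, so it suffices to write each law as a limit of unfrustrated subsystems. In (i) this is the definition of the free state. In (ii) we use the Suzuki--Trotter representation~\cite{suzuki1976}. For $a>0$, the matrix element $\langle s|e^{a\hat\sigma^x}|s'\rangle$ is proportional to $e^{Kss'}$ with $K=\frac12\log\coth a>0$. By the Trotter formula, the normalised diagonal of $e^{-\beta\hat H}$ is therefore the limit, as $M\to\infty$, of the law of one layer in a cyclic stack of $M$ layers. Each layer has couplings $\beta J_{vw}/M$, and consecutive copies of a site are positively coupled. This model is unfrustrated and has zero field.
\end{proof}

\section{The main inequality}\label{app:main}

Throughout this section $\bm X$ is a set of spins of a zero-field ferromagnet. Its law has full support, and $\E X_j=0$. We write $\rho_{ij}=\E[X_iX_j]$. A spin with mean $x$ has entropy $\log2-\Phi(x)$, where $\Phi(x)=x^2G(x^2)$ and
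\begin{equation}\label{eq:G}
G(s):=\sum_{k\geq0}\frac{s^k}{(2k+1)(2k+2)}=\int_0^1\frac{1-\tau}{1-s\tau^2}\,d\tau.
\end{equation}
On $[0,1]$, the function $G$ increases from $1/2$ to $\log2$.

For a strictly positive law $(p_{\pm\pm})$ of two spins, set $A=\sqrt{p_{++}p_{--}}$ and $B=\sqrt{p_{+-}p_{-+}}$, and define
\begin{equation}
\theta=\frac{A-B}{A+B},\quad z=2(A+B),\quad h=2(A-B).
\end{equation}
Here $\theta$ is Yule's coefficient of colligation~\cite{yule1912}, which depends only on the odds ratio. We have $0<z\leq1$, and $z=1$ forces both spins to be unbiased. The covariance of the spins is
\begin{equation}
\kappa=4(A^2-B^2)=zh=z^2\theta,
\end{equation}
and we denote their Pearson correlation by $r$.

The proof rests on four lemmas. The first collects what is needed about ferromagnets.

\begin{lemma}\label{lem:odds}
For $i\neq j$ and every value of $\bm X^{-ij}$, the conditional law of $(X_i,X_j)$ satisfies $0\leq\theta\leq\rho_{ij}$.
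\end{lemma}

\begin{proof}
For a finite ferromagnet with arbitrary fields $g:V\to[-\infty,\infty]$, one has
\begin{equation}\label{eq:dss}
0\leq\langle\sigma_v\sigma_w\rangle_g-\langle\sigma_v\rangle_g\langle\sigma_w\rangle_g\leq\langle\sigma_v\sigma_w\rangle_0.
\end{equation}
The lower bound is the FKG inequality~\cite{fkg1971}, and the upper bound is Corollary~1.3 of Ref.~\cite{dss2023}. Conditioning on $\bm X^{-ij}$ amounts to applying infinite fields to those spins. Finite fields at $i$ and $j$ leave $\theta$ unchanged, and they can be chosen so that $p_{++}=p_{--}$ and $p_{+-}=p_{-+}$. Then $z=1$, so the covariance equals $\theta$, and Eq.~\eqref{eq:dss} applies.
\end{proof}

The second lemma handles all pairs at once. It is a discrete version of the Cram\'er--Rao relation between covariance and Fisher information~\cite{stam1959}.

\begin{lemma}\label{lem:CR}
Let $\psi_1,\dots,\psi_n$ be real functions of $\bm X$ with $\E[\psi_j|\bm X^{-j}]=0$. Then, summing over ordered pairs,
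\begin{equation}
-\sum_{i\neq j}\rho_{ij}\E[\psi_i\psi_j]\leq\sum_j\Big(\E[\psi_j^2]-\E[\psi_jX_j]^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $R=(\rho_{ij})$ is positive definite because $\bm X$ has full support. The matrix $D=\E[\bm\psi\bm X^\top]$ is diagonal by hypothesis. The second-moment matrix of $\bm\psi-DR^{-1}\bm X$ equals $\E[\bm\psi\bm\psi^\top]-DR^{-1}D$, which is therefore positive semidefinite. With $M=R^{1/2}DR^{-1/2}$, it follows that
\begin{align*}
\tr\big(R\,\E[\bm\psi\bm\psi^\top]\big)&\geq\tr(RDR^{-1}D)=\tr(MM^\top)\\
&\geq\tr(M^2)=\tr(D^2).
\end{align*}
Separating the diagonal terms, where $\rho_{jj}=1$, gives the claim.
\end{proof}

The remaining two lemmas convert second moments into Shannon quantities. They must lose nothing on an isolated pair of spins, for which Eq.~\eqref{eq:main} is an equality.

\begin{lemma}\label{lem:pair}
For a strictly positive law of two spins with $\theta\geq0$, the mutual information $I$ satisfies
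\begin{align}
I&\leq z\,\Phi(\theta),\label{eq:pair_simple}\\
I&\leq\theta\,G(\theta^2)\left[\frac13\,h+\frac23\,\frac{\kappa(1-r^2)}{1-\theta^2}\right].\label{eq:pair}
\end{align}
\end{lemma}

\begin{proof}
If $\theta=0$ the spins are independent, so assume $0<\theta<1$. Let $\mu_1,\mu_2$ be the means of the spins, and set
\begin{equation*}
W=\sqrt{(1-\mu_1^2)(1-\mu_2^2)},\qquad\eta=1-\theta+\theta z.
\end{equation*}
Then $r=\kappa/W\leq1$ and $z\leq\eta\leq1$.

For $0<t\leq1$, consider the law with the same marginals and covariance $t\kappa$,
\begin{equation*}
p^t_{xy}=\tfrac14\big[(1+x\mu_1)(1+y\mu_2)+xy\,t\kappa\big].
\end{equation*}
Let $\theta_t\in(0,1)$ be its coefficient of colligation. The $t$-derivative of its mutual information is $\kappa/4$ times the log odds ratio, so
\begin{equation}\label{eq:Iint}
I=\kappa\int_0^1\artanh\theta_t\,dt.
\end{equation}
Applying the identity $\theta+1/\theta=8(A^2+B^2)/\kappa$ to $p^t$ and expanding gives
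\begin{equation}\label{eq:path}
\theta_t+\frac1{\theta_t}=\frac{W^2}{t\kappa}+2\mu_1\mu_2+t\kappa.
\end{equation}
By Cauchy--Schwarz, $\mu_1\mu_2+W\leq1$. At $t=1$, Eq.~\eqref{eq:path} thus implies $(1-\theta)^2/\theta\leq(W-\kappa)^2/\kappa$. Using $\kappa=z^2\theta$ and $W\geq\kappa$, we obtain
\begin{equation}\label{eq:W}
W\geq\kappa+z(1-\theta)=z\eta.
\end{equation}

Now let $\tau=t/[t+(1-t)\eta^2]$, so that $\tau\geq t$ and $(1-\tau)/\tau=\eta^2(1-t)/t$. From Eqs.~\eqref{eq:path} and \eqref{eq:W} and $z\leq\eta$,
\begin{align*}
\theta_t+\frac1{\theta_t}
&=\theta+\frac1\theta+\frac{1-t}{t}\cdot\frac{W^2-t\kappa^2}{\kappa}\\
&\geq\theta+\frac1\theta+\frac{1-t}{t}\cdot\frac{\eta^2(1-t\theta^2)}{\theta}\\
&\geq\theta+\frac1\theta+\frac{1-\tau}{\tau}\cdot\frac{1-\tau\theta^2}{\theta}
=\tau\theta+\frac1{\tau\theta}.
\end{align*}
Hence $\theta_t\leq\tau\theta$. Insert this in Eq.~\eqref{eq:Iint} and integrate by parts, using $1-t=(1-\tau)/(1-\tau+\eta^2\tau)$:
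\begin{equation*}
I\leq\kappa\theta\int_0^1\frac{1-\tau}{1-\theta^2\tau^2}\cdot\frac{1}{1-\tau+\eta^2\tau}\,d\tau.
\end{equation*}
The first factor is decreasing in $\tau$, being the product of $(1-\tau)/(1-\theta\tau)$ and $1/(1+\theta\tau)$. The second is non-decreasing. By Chebyshev's integral inequality, the integral is at most the product of their integrals. The first of these is $G(\theta^2)$. The second equals $1$ if $\eta=1$, and otherwise $\log(\eta^{-2})/(1-\eta^2)\leq1/\eta$. Therefore
\begin{equation}\label{eq:Ieta}
I\leq\frac{\kappa\,\theta\,G(\theta^2)}{\eta}=\frac{z^2}{\eta}\,\Phi(\theta),
\end{equation}
which implies Eq.~\eqref{eq:pair_simple}.

Finally, Eq.~\eqref{eq:W} gives $r\leq\theta z/\eta$, and so
\begin{equation*}
Q:=\frac{1-r^2}{1-\theta^2}\geq\frac{1-\theta+2\theta z}{(1+\theta)\eta^2}.
\end{equation*}
Since $z\eta\leq1$, we have
\begin{equation*}
(1-\theta+2\theta z)^2=(1-\theta)^2+4\theta z\eta\geq(1+\theta)^2z\eta.
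\end{equation*}
It follows that $Q^2\geq z/\eta^3$. The inequality of arithmetic and geometric means then gives
\begin{equation*}
\frac1{3z}+\frac{2Q}3\geq\Big(\frac{Q^2}{z}\Big)^{1/3}\geq\frac1\eta.
\end{equation*}
Together with Eq.~\eqref{eq:Ieta} and $h=\kappa/z$, this proves Eq.~\eqref{eq:pair}.
\end{proof}

\begin{lemma}\label{lem:single}
Let $m$ be a random variable with values in $(-1,1)$, and put $s=\E[m^2]$ and $b=\E\sqrt{1-m^2}$. Then
\begin{equation}
\E\,\Phi(m)\geq G(s)\Big[\frac13(1-b^2)+\frac23\,s\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $F(x)=xG(x)$, so that $\Phi(m)=F(m^2)$. By Eq.~\eqref{eq:G},
\begin{equation*}
\gamma(x):=(1-x)F''(x)=\sum_{k\geq0}\frac{x^k}{2(2k+1)(2k+3)}.
\end{equation*}
Thus $\gamma$ is increasing and $\gamma\geq1/6$. Comparing coefficients also gives $\gamma\geq G/3$, because $2(2k+3)\leq3(2k+2)$.

For $S\in[0,1)$, consider the Taylor remainder
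\begin{align*}
\Delta(S)&:=F(S)-F(s)-F'(s)(S-s)\\
&=\int_s^S\frac{S-x}{1-x}\,\gamma(x)\,dx.
\end{align*}
With $y=\sqrt{(1-S)/(1-s)}$, the same integral without $\gamma$ equals $(1-s)\ell(y)$, where $\ell(y)=2y^2\log y-y^2+1$. For all $y>0$,
\begin{equation*}
\ell(y)-(y-1)^2=2y(y\log y-y+1)\geq0.
\end{equation*}
For $y\geq1$ we also have $\ell(y)\geq2(y-1)^2$, since the difference vanishes at $1$ and has derivative $4(y\log y-y+1)\geq0$.

If $S\geq s$, use the first bound on $\ell$ together with $\gamma(x)\geq\gamma(s)\geq G(s)/3$. If $S<s$, use the second together with $\gamma(x)\geq1/6\geq G(s)/6$. In both cases,
\begin{equation*}
\Delta(S)\geq\tfrac13G(s)\big(\sqrt{1-S}-\sqrt{1-s}\big)^2.
\end{equation*}
Setting $S=m^2$ and taking expectations yields
\begin{align*}
\E\,\Phi(m)-sG(s)&\geq\tfrac13G(s)\Var\sqrt{1-m^2}\\
&=\tfrac13G(s)(1-s-b^2),
\end{align*}
which is the claim.
\end{proof}

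\begin{proof}[Proof of Th.~\ref{th:main}]
Define
\begin{equation*}
m_j=\E[X_j|\bm X^{-j}],\quad s_j=\E[m_j^2],\quad b_j=\E\sqrt{1-m_j^2}.
\end{equation*}
Full support gives $|m_j|<1$. Since $X_j$ is unbiased, $I(X_j;\bm X^{-j})=\E\,\Phi(m_j)$. For $i\neq j$ we have $\rho_{ij}=\E[X_im_j]=\E[X_jm_i]$, so
\begin{equation}\label{eq:srho}
\min(s_i,s_j)\geq\rho_{ij}^2.
\end{equation}

We apply Lemma~\ref{lem:CR} to multiples of the raw and the standardised residuals,
\begin{equation*}
\xi_j=X_j-m_j,\qquad\zeta_j=\xi_j\big/\sqrt{1-m_j^2}.
\end{equation*}
Both have zero mean given $\bm X^{-j}$, and
\begin{gather*}
\E[\xi_j^2]=\E[\xi_jX_j]=1-s_j,\\
\E[\zeta_j^2]=1,\qquad\E[\zeta_jX_j]=b_j.
\end{gather*}
Let $\kappa_{ij}$, $r_{ij}$ and $h_{ij}$ denote the parameters of the conditional law of $(X_i,X_j)$ given $\bm X^{-ij}$. They are non-negative by Lemma~\ref{lem:odds}.

Under this conditional law, let $\tilde X_i,\tilde X_j$ be the centred spins and $w_i,w_j$ their variances. Every function of a single spin is affine, so $\xi_j=\tilde X_j-\kappa_{ij}\tilde X_i/w_i$, and likewise for $\xi_i$. Moreover, at $(X_i,X_j)=(x,y)$ one has $\zeta_i=x\sqrt{p_{-x,y}/p_{xy}}$ and $\zeta_j=y\sqrt{p_{x,-y}/p_{xy}}$. These expressions give
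\begin{align*}
\E[\xi_i\xi_j|\bm X^{-ij}]&=-\kappa_{ij}(1-r_{ij}^2),\\
\E[\zeta_i\zeta_j|\bm X^{-ij}]&=-h_{ij}.
\end{align*}

Now use Lemma~\ref{lem:CR} twice, with
\begin{equation*}
\psi_j=\sqrt{G(s_j)}\;\zeta_j\quad\text{and}\quad\psi_j=\sqrt{\frac{G(s_j)}{1-s_j}}\;\xi_j.
\end{equation*}
Both prefactors increase with $s_j$, and all terms on the left-hand side of that lemma are non-negative. By Eq.~\eqref{eq:srho}, we may therefore replace $s_i$ and $s_j$ there by $\rho_{ij}^2$. This gives
\begin{align}
\sum_{i\neq j}\rho_{ij}G(\rho_{ij}^2)\,\E[h_{ij}]&\leq\sum_jG(s_j)(1-b_j^2),\label{eq:one}\\
\sum_{i\neq j}\frac{\rho_{ij}G(\rho_{ij}^2)}{1-\rho_{ij}^2}\,\E[\kappa_{ij}(1-r_{ij}^2)]&\leq\sum_jG(s_j)\,s_j.\label{eq:two}
\end{align}

Next, apply Eq.~\eqref{eq:pair} to each conditional law. The factors $\theta G(\theta^2)$ and $\theta G(\theta^2)/(1-\theta^2)$ increase with $\theta$, so Lemma~\ref{lem:odds} lets us replace $\theta$ by $\rho_{ij}$ in them. After averaging over $\bm X^{-ij}$ and summing over pairs, the resulting bound is one third of the left-hand side of Eq.~\eqref{eq:one} plus two thirds of that of Eq.~\eqref{eq:two}. Hence
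\begin{align*}
\sum_{i\neq j}I(X_i;X_j|\bm X^{-ij})
&\leq\sum_jG(s_j)\Big[\frac{1-b_j^2}3+\frac{2s_j}3\Big]\\
&\leq\sum_j\E\,\Phi(m_j),
\end{align*}
where the last step is Lemma~\ref{lem:single}. This is Eq.~\eqref{eq:main}.
\end{proof}

The argument proves Eq.~\eqref{eq:main} for any strictly positive law of unbiased spins that satisfies the conclusion of Lemma~\ref{lem:odds}, whether or not it comes from an Ising model.

\section{Spin systems with fields}

\begin{proof}[Proof of Prop.~\ref{prop:aligned}]
Following Griffiths~\cite{griffiths1967}, replace the fields by couplings $J_{0v}=g_v$ to a new spin $\sigma_0$. The result is a zero-field ferromagnet. Let $\bm Y$ be its spins at the observed sites. Given $\sigma_0=\pm1$, the vector $\pm\bm Y$ has the law of $\bm X$. Thus $H(Y_j)=\log2$ and
\begin{align*}
H(\bm Y,\sigma_0)&=\log2+H(\bm X),\\
H(Y_j|\bm Y^{-j},\sigma_0)&=H(X_j|\bm X^{-j}).
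\end{align*}
Also $H(\sigma_0)+H(\sigma_0|\bm Y)\leq2\log2$. Th.~\ref{th:frustration} and Eq.~\eqref{eq:O} now give
\begin{equation*}
0\leq\Omega(\bm Y,\sigma_0)\leq\Omega(\bm X)+\sum_j\big[\log2-H(X_j)\big].\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:star}]
Couple each observed spin with strength $J>0$ to a hidden centre. Choose the field so that the centre equals $-1$ with probability $\epsilon<1/2$. With $\pi_\pm(x)=(1\pm x\tanh J)/2$, any $k$ observed spins have the law $(1-\epsilon)\pi_+^{\otimes k}+\epsilon\,\pi_-^{\otimes k}$. Its relative entropy with respect to $\pi_+^{\otimes k}$ is
\begin{equation*}
d_k=\tfrac12\epsilon^2\big[(1+\chi)^k-1\big]+O(\epsilon^3),
\end{equation*}
where $\chi=\sum_x\pi_-(x)^2/\pi_+(x)-1=4\sinh^2J$. The entropy of these spins is $-d_k$ plus a linear function of $k$. Hence
\begin{align*}
u_k&=d_{k+1}-2d_k+d_{k-1}\\
&=\tfrac12\epsilon^2\chi^2(1+\chi)^{k-1}+O(\epsilon^3).
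\end{align*}
As $\epsilon\to0$, the ratio $u_{n-1}/\sum_ku_k$ tends to a limit larger than $\chi/(1+\chi)$. It therefore exceeds $1-\delta$ if $J$ is large and $\epsilon$ is then taken small. In that case
\begin{equation*}
\Omega=\sum_k(n-2k)u_k\leq(n-2)(2\delta-1)\sum_ku_k<0.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:nonmonotone}]
Fix a model from the previous proof with three observed spins, and denote its two values of $u_k$ by $\alpha_1<\alpha_2$. Take $N$ copies, and replace their fields by couplings to one common hidden spin $\sigma_0$. The result is a zero-field ferromagnet in which the copies are independent given $\sigma_0$.

A set $\bm a$ of at least $N$ observed spins meets at least $N/3$ copies. One spin from each of these gives conditionally independent variables with mean $\sigma_0(1-2\epsilon)\tanh J$. By the inequalities of Hoeffding and Fano, $H(\sigma_0|\bm X^{\bm a})=O(e^{-cN})$ for some $c>0$. Conditioning also on $\sigma_0$ changes $I(X_i;X_j|\bm X^{\bm a})$ by at most this amount.

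Given $\sigma_0$, only pairs within one copy contribute to $u_k$. A random pair lies in one copy with probability $2/(n-1)$, and the third spin of that copy then lies in $\bm a$ with probability $(k-1)/(n-2)$. So, uniformly in $k>N$,
\begin{equation*}
u_k=\frac{2}{n-1}\Big[\alpha_1+\frac{k-1}{n-2}(\alpha_2-\alpha_1)\Big]+O(e^{-cN}).
\end{equation*}
The main term has positive increments of order $N^{-2}$, which exceed the error for large $N$.
\end{proof}

\end{document}
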